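\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{When Is Preconditioning Painless?\\ Variance Reduction with Unknown Coordinate Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance reduction (VR) is often paired with per-coordinate adaptive step-sizes, in the hope of doing as well as a VR method that is given the best diagonal preconditioner. We determine how far this is possible. Consider an average of $n$ convex functions whose condition number is $\kappa\le n$ after an unknown rescaling of the coordinates. Given the rescaling, SVRG needs $\tilde O(n+\kappa)$ gradient evaluations. We prove that without it the complexity is $\tilde\Theta(n+\kappa^{3/2})$. The upper bound is attained by a new linearly convergent method, in whose cost the dimension and the unscaled condition number appear only inside the logarithms of an additive term. A variant needs no problem-dependent constants. The lower bound holds in polynomial dimension for every randomized algorithm, even one that can evaluate component Hessians. Up to logarithms, adapting to the scales is therefore free exactly when $n\gtrsim\kappa^{3/2}$, and it costs a factor $\sqrt n$ when $\kappa\approx n$.
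\end{abstract}

\section{Introduction}
\label{sec:intro}

Variance reduction (VR) methods such as SVRG \citep{johnson2013} minimize a strongly convex average of $n$ smooth convex functions with $O((n+\kappa)\log(1/\epsilon))$ gradient evaluations. When the condition number $\kappa$ is at most $n$, a constant number of passes over the data gains one digit of accuracy. The condition number, however, depends on the units in which the coordinates are measured. A problem can be well conditioned in the right units and arbitrarily ill conditioned in the units in which it is given.

Diagonal adaptive methods such as AdaGrad \citep{duchi2011} are meant to find good units automatically. \citet{dubois2021} placed AdaGrad inside SVRG and showed that the resulting method, AdaSVRG, converges without being told the smoothness constant. Their analysis also covers diagonal preconditioning, but it shows no benefit from it: the bound for the diagonal variant is larger than the scalar one by a factor of the dimension $d$. They left the strongly convex case open. This leads to the following question.

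\begin{quote}
\emph{Can a VR method that does not know the scales of the coordinates match SVRG with the best diagonal preconditioner? If not, what is the best it can do?}
\end{quote}

We answer both parts, up to logarithmic factors, throughout the regime $\kappa\le n$. From now on $\kappa$ denotes the condition number \emph{after} rescaling. Table~\ref{tab:rates} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\toprule
Method & Given the best scales & Gradient evaluations\\
\midrule
Preconditioned SVRG & yes & $n+\kappa$\\
Multidimensional backtracking & no & $n\sqrt d\,\kappa$\\
Jacobi scaling followed by Katyusha & no & $n+\sqrt n\,\kappa$\\
This paper (Theorem~\ref{thm:main}) & no & $n+\kappa^{3/2}$\\
Lower bound (Theorem~\ref{thm:lower}) & no & $n+\kappa^{3/2}/\log\kappa$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of reducing the error by a fixed factor when $\kappa\le n$. Constants and one-time set-up costs are omitted.}
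\label{tab:rates}
\end{table}

\subsection{Background and Contributions}

\textbf{Adaptive VR and learned preconditioners}: After AdaSVRG, \citet{liu2022} and \citet{rodomanov2024} obtained accelerated rates with scalar adaptive step-sizes, and \citet{batardiere2023} treated loopless estimators. These results concern adaptivity to the smoothness constant. A separate line of work competes with the best diagonal preconditioner. With full gradients, multidimensional backtracking \citep{kunstner2023} matches its rate up to a factor $O(\sqrt d)$, and online scaling \citep{gao2025} matches it asymptotically. \citet{zhang2026} combine online scaling with SVRG. For linear systems, \citet{jambulapati2023} compute a near-optimal diagonal preconditioner. We know of no earlier work that determines the complexity of finite sums with unknown scales.

\textbf{Estimating the scales}: In Section~\ref{sec:scales} we show that $\tilde O(\kappa)$ component gradients determine all $d$ scales to within a factor $8\kappa$ (Theorem~\ref{thm:scales}). The procedure estimates the diagonal of a smoothed Hessian by random probing, in the spirit of \citet{bekas2007}. For a fixed matrix, it is known that scaling by the diagonal (Jacobi scaling) at most squares the optimal condition number \citep{jambulapati2023}. Our contribution is a dimension-free variance bound, which holds for single components that need not be twice differentiable.

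\textbf{Accelerated SVRG with recursive snapshots}: Suppose that the scales are known to within a factor $\rho$. Katyusha \citep{allenzhu2017} then needs $O(n+\sqrt{n\rho\kappa})$ evaluations to halve the error. In Section~\ref{sec:method} we reduce this to $O(n+\kappa\sqrt\rho)$ for $\kappa\le n$ (Theorem~\ref{thm:halving}). Taking $\rho=8\kappa$ gives the $\tilde O(n+\kappa^{3/2})$ bound (Theorem~\ref{thm:main}). The inner-loop follows the accelerated SVRG schemes of \citet{song2020}, \citet{liu2022} and \citet{rodomanov2024}, with an optimistic step \citep{rakhlin2013}. The snapshot gradients are updated by the SARAH recursion \citep{nguyen2017}; estimators were nested earlier by \citet{zhou2018} for non-convex problems. The new step is to measure the snapshot error in the \emph{unknown} best norm, which the algorithm never computes.

\textbf{A matching lower bound}: In Section~\ref{sec:lower} we prove that every randomized algorithm needs $\tilde\Omega(n+\min\{n,\kappa\}\sqrt\rho)$ evaluations, for each $\rho\lesssim\kappa$ (Theorem~\ref{thm:lower}). In particular, no combination of VR with AdaGrad, Adam or quasi-Newton updates attains $\tilde O(n+\kappa)$. We use chains with flat regions and a progress argument in the manner of \citet{woodworth2016}, and we distribute a chain among the components as in \citet{han2021}. Their instances remain hard when all parameters are known. Ours must be easy once the scales are known, and this requires a different construction.

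\section{Problem setup}
\label{sec:setup}

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\R^d$, where each $f_i$ is convex and differentiable. Write
\[
D_i(x,y)=f_i(x)-f_i(y)-\inner{\nabla f_i(y)}{x-y},\qquad D=\frac1n\sum_{i=1}^nD_i,\qquad \norm{x}_P^2=x^\top Px .
\]
Our standing assumption is that some diagonal matrix $P\succ0$ satisfies
\begin{equation}
\label{eq:class}
D_i(x,y)\le\frac\kappa2\norm{x-y}_P^2
\quad\text{and}\quad
D(x,y)\ge\frac12\norm{x-y}_P^2
\qquad\text{for all } i,x,y .
\end{equation}
In the variables $P^{1/2}x$, every $f_i$ is $\kappa$-smooth and $f$ is $1$-strongly convex. SVRG preconditioned by $P$ therefore has complexity $O((n+\kappa)\log(1/\epsilon))$. The algorithms we study do not know $P$. We write $P_j$ for its $j$-th diagonal entry, and $w^*$ and $f^*$ for the minimizer and minimum of $f$.

Let $L$ and $\mu$ be any constants such that $f$ is $L$-smooth and $\mu$-strongly convex in the Euclidean norm. Then $P\preceq LI$ and $\mu I\preceq\kappa P$. The ratio $L/\mu$ may be arbitrarily larger than $\kappa$.

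A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Given a starting point $w_0$ and $\epsilon\in(0,1)$, we call $w$ an \emph{$\epsilon$-solution} if
\[
f(w)-f^*\le\epsilon\,(f(w_0)-f^*).
\]
Our lower bound allows any \emph{local oracle}, meaning one that gives the same answer to $(i,x)$ for two choices of $f_i$ that agree on a neighbourhood of $x$. This includes oracles that return Hessians where they exist. A tilde hides logarithms of $n,\kappa,d,L/\mu$ and $1/\epsilon$.

\section{Estimating the scales}
\label{sec:scales}

We first look for a diagonal $Q$ with $P\preceq Q\preceq8\kappa P$. The diagonal of a Hessian of $f$ would do, but computing it one entry at a time takes of order $nd$ queries. We probe all coordinates at once instead.

Given a diagonal $Q\succ0$, draw $i$ uniformly from $\{1,\dots,n\}$. Independently draw $\xi\in\R^d$ with independent Laplace entries of density $\frac12e^{-|y|}$. The \emph{probe} $Z\in\R^d$ has entries
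\begin{equation}
\label{eq:probe}
Z_j=\frac{\sqrt{Q_j}}{2}\,\sign(\xi_j)\left[\partial_jf_i(w_0+Q^{-1/2}\xi)-\partial_jf_i(w_0-Q^{-1/2}\xi)\right].
\end{equation}
One probe costs two queries. The next lemma is proved in Appendix~\ref{app:probe}.

\begin{lemma}[A single probe]
\label{lem:probe}
Assume \eqref{eq:class} and $Q\succeq P$. For every $j$, the mean $\theta_j=\E Z_j$ satisfies
\[
P_j\le\theta_j\le\kappa P_j\qquad\text{and}\qquad\E Z_j^2\le4\kappa\,Q_j\,\theta_j .
\]
\end{lemma}

The second bound is proportional to the mean and does not involve $d$. Hence $O(\kappa)$ probes are enough to decide, with constant probability, whether $\theta_j$ is well below $Q_j$. Algorithm~\ref{alg:scales} starts from an overestimate and halves each entry for as long as this test shows that halving is safe.

\begin{algorithm}[h]
\caption{Estimating the scales}
\label{alg:scales}
\begin{algorithmic}[1]
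\State \textbf{Input}: $w_0$, bounds $\kappa,L,\mu$, failure probability $\delta\in(0,1/2]$
\State $Q=LI$, \ $J=\lceil\log_2(2L/\mu)\rceil$, \ $N=\lceil128\kappa\rceil$
\State $R=$ the least odd integer that is at least $8\log(dJ/\delta)$
\For{$J$ rounds}
\State Form $R$ independent averages, each of $N$ independent probes \eqref{eq:probe}
\State For every $j$, halve $Q_j$ if the median of their $j$-th entries is at most $Q_j/4$
\EndFor
\State \Return $Q$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Scales to within a factor $8\kappa$]
\label{thm:scales}
Under \eqref{eq:class}, Algorithm~\ref{alg:scales} makes $O(\kappa J\log(dJ/\delta))$ queries. With probability at least $1-\delta$, its output satisfies $P\preceq Q\preceq8\kappa P$.
\end{theorem}

The proof is in Appendix~\ref{app:scales}. In the norm $\norm{\cdot}_Q$ the condition number is at most $8\kappa^2$. With this preconditioner, SVRG costs $\tilde O(n+\kappa^2)$ and Katyusha costs $\tilde O(n+\sqrt n\,\kappa)$. Neither bound uses the fact that a better norm exists. The method of the next section does.

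\section{Accelerated SVRG with recursive snapshots}
\label{sec:method}

Suppose that $P\preceq Q\preceq\rho P$. An accelerated SVRG method that works in the $Q$-norm, with inner-loops of length about $\kappa$, halves the error after $O(\sqrt\rho)$ outer-loops. Its inner-loops cost only $O(\kappa\sqrt\rho)$ queries in total, but its full gradients cost $O(n\sqrt\rho)$. When $n$ is large, Algorithm~\ref{alg:main} computes a single full gradient and carries it from one snapshot to the next using $O(\kappa)$ fresh samples.

\begin{algorithm}[h]
\caption{Accelerated SVRG with recursive snapshots}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $w_0$, preconditioner $Q$, bounds $\kappa,\rho$
\State $m=\min\{n,\lceil64\kappa\rceil\}$, \ $K=\lceil10\sqrt{\rho\kappa/m}\,\rceil$, \ $\alpha=7\rho/K$, \ $\eta=\alpha/m$, \ $A_k=\rho+k\alpha$
\State $z_0=w_0$, \ $v_0=\nabla f(w_0)$
\For{$k=0,\dots,K-1$}
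\State $y_0=z_k$
\For{$t=1,\dots,m$}
\State $x_t=y_{t-1}-\eta Q^{-1}v_k$
\State $u_t=(A_kw_k+\alpha x_t)/A_{k+1}$
\State Draw $i_t$ uniformly and set $g_t=\nabla f_{i_t}(u_t)-\nabla f_{i_t}(w_k)+v_k$
\State $y_t=y_{t-1}-\eta Q^{-1}g_t$
\EndFor
\State $z_{k+1}=y_m$, \ $w_{k+1}=\frac1m\sum_{t=1}^mu_t$
\If{$m=n$}
\State $v_{k+1}=\nabla f(w_{k+1})$
\Else
\State Draw fresh independent uniform indices $j_1,\dots,j_m$
\State $v_{k+1}=v_k+\frac1m\sum_{s=1}^m\left[\nabla f_{j_s}(w_{k+1})-\nabla f_{j_s}(w_k)\right]$
\EndIf
\EndFor
\State \Return $w_K$
\end{algorithmic}
\end{algorithm}

Let $e_k=v_k-\nabla f(w_k)$ be the snapshot error. The vector $v_k$ is the exact gradient at $w_k$ of the \emph{tilted} objective $F_k(x)=f(x)+\inner{e_k}{x}$, so we analyze outer-loop $k$ on $F_k$. Define
\[
\Phi_k=A_k\left[F_k(w_k)-F_k(w^*)\right]+\frac12\norm{z_k-w^*}_Q^2,
\qquad
S_k=\frac1m\sum_{t=1}^m\left[D(w_k,u_t)+D(u_t,w_{k+1})\right],
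\]
where the $u_t$ are the points of outer-loop $k$. Appendix~\ref{app:outer} proves the following.

\begin{lemma}[A single outer-loop]
\label{lem:outer}
Assume \eqref{eq:class} and $Q\succeq P$. For $0\le k<K$,
\begin{equation}
\label{eq:outer}
\E\Phi_{k+1}+\frac\rho2\,\E S_k\le\E\Phi_k
\qquad\text{and}\qquad
\E\norm{e_{k+1}}_{P^{-1}}^2\le\E\norm{e_k}_{P^{-1}}^2+\frac1{16}\,\E S_k .
\end{equation}
\end{lemma}

The same quantity $S_k$ controls the decrease of the potential and the growth of the snapshot error. Changing the tilt costs nothing in expectation, so the tilt has to be removed only once, after the last outer-loop. At that point we use strong convexity in the $P$-norm. Removing it in the $Q$-norm would require batches that are $\rho$ times larger.

\begin{theorem}[Halving the error]
\label{thm:halving}
Assume \eqref{eq:class} and $P\preceq Q\preceq\rho P$. Algorithm~\ref{alg:main} makes at most $5n+40\sqrt{\rho\kappa m}$ queries, where $m=\min\{n,\lceil64\kappa\rceil\}$, and
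\[
\E[f(w_K)-f^*]\le\tfrac12\,(f(w_0)-f^*).
\]
\end{theorem}

The proof (Appendix~\ref{app:halving}) does not use that $P$ and $Q$ are diagonal. Our complete method runs Algorithm~\ref{alg:scales} once. It then runs Algorithm~\ref{alg:main} with $\rho=8\kappa$ a total of $\lceil\log_2(1/(\epsilon\delta))\rceil$ times, starting each run from the previous output.

\begin{theorem}[Upper bound]
\label{thm:main}
Under \eqref{eq:class}, the complete method returns an $\epsilon$-solution with probability at least $1-2\delta$. With $J=\lceil\log_2(2L/\mu)\rceil$, its number of queries is
\[
O\left(\Big(n+\kappa\sqrt{\min\{n,\kappa\}}\Big)\log\frac1{\epsilon\delta}\;+\;\kappa J\log\frac{dJ}\delta\right).
\]
\end{theorem}

For $n\ge\kappa^{3/2}$ and constant $\delta$, the first term is the complexity of SVRG with the best diagonal preconditioner, up to a constant. The method stores $O(1)$ vectors, because the medians in Algorithm~\ref{alg:scales} can be replaced by vote counts. Its inputs $\kappa,L,\mu,\epsilon$ can all be removed at the cost of one logarithm.

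\begin{corollary}[No problem-dependent constants]
\label{cor:free}
There is an algorithm, given only $w_0$ and $n$, with the following property. Assume \eqref{eq:class}, let $\Lambda\ge1$ be an integer with $2^{-\Lambda}\le\mu\le L\le2^\Lambda$, and let
\[
T=\Big(n+\kappa\sqrt{\min\{n,\kappa\}}\Big)\log(2/\epsilon)+\kappa\Lambda\log(2d\Lambda).
\]
After $O(T\log T)$ queries, the algorithm holds an $\epsilon$-solution with probability at least $2/3$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. Our method fixes $Q$ at the start, so one might expect to do better by refining $Q$ along the way, as AdaGrad does. We now show that, for $\kappa\le n$, this gains at most logarithmic factors in the worst case.

\section{Lower bound}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
There are universal constants $c,C>0$ for which the following holds. Let
\[
n\ge1,\qquad24\le\rho\le\kappa/26,\qquad0<\epsilon\le10^{-5},\qquad d\ge C\rho^{13/2}\log^5(1/\epsilon).
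\]
Consider a randomized algorithm that starts at $w_0=0$ and makes at most $T$ queries to a local oracle. Suppose that it returns an $\epsilon$-solution with probability at least $2/3$ whenever \eqref{eq:class} holds for some diagonal $P$ with $P\preceq I\preceq\rho P$. Then
\[
T\ge c\left(n+\frac{\min\{n,\kappa\}\,\sqrt\rho\,\log(1/\epsilon)}{\log\big(\rho\log(1/\epsilon)\big)}\right).
\]
\end{theorem}

The algorithm may know every parameter in the statement. Its queries are not restricted to a linear span or to a bounded set. The instances satisfy our Euclidean assumptions with $L=\kappa$ and $\mu=1/\rho$.

The proof is in Appendices~\ref{app:instance} and~\ref{app:lower}; the idea is as follows. The coordinates are the nodes of a layered graph in which each node has two children. A function shared by all components passes the value of a node on to its children, and does not care which child takes it. Along one hidden path, the wrong child of each node carries an additional quadratic penalty, which we call a \emph{wall}. The minimizer therefore follows the hidden path, for about $\sqrt\rho\log(1/\epsilon)$ layers. The matrix $P$ is large exactly at the walls, so a method that knows $P$ is steered along the path.

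Without $P$, the walls have to be found. Each wall is present in only about one of every $\min\{n,\kappa\}$ components, and one query can test only $O(\rho^2)$ nodes of each layer. The number of candidate nodes doubles with every layer beyond the known part of the path. Thus $\min\{n,\kappa\}$ queries extend the known part by only logarithmically many layers.

Taking $\rho=\kappa/26$ and comparing with Theorem~\ref{thm:main} gives our main conclusion.

\begin{corollary}[Complexity with unknown scales]
\label{cor:tight}
Let $624\le\kappa\le n$, $\epsilon\le10^{-5}$, $L/\mu\ge\kappa^2$ and $d\ge C\kappa^{13/2}\log^5(1/\epsilon)$. The randomized query complexity of finding an $\epsilon$-solution under \eqref{eq:class}, with $P$ unknown, is
\[
\tilde\Theta\big(n+\kappa^{3/2}\big).
\]
\end{corollary}

Three further consequences follow from the same theorems.

First, at $\kappa=n$ every method needs $\tilde\Omega(\sqrt n)$ passes, whereas SVRG given $P$ needs $\tilde O(1)$. Accelerated gradient descent given $P$ also needs only $\tilde O(\sqrt n)$ passes. In this regime, not knowing the scales costs as much as variance reduction gains.

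Second, Theorems~\ref{thm:halving} and~\ref{thm:lower} determine the value of partial knowledge. If $\kappa\le n$ and the scales are known to within a factor $\rho\lesssim\kappa$, the complexity in high dimension is $\tilde\Theta(n+\kappa\sqrt\rho)$.

Third, the cost is not a one-time charge that depends only on $d$. Fix $\epsilon=10^{-5}$ and take $\kappa=n$ and $\rho=n^a$ for a small $a>0$. The lower bound $\Omega(n^{1+a/2}/\log n)$ then holds in dimension $O(n^{13a/2})$. Hence no algorithm achieves $\tilde O(n+\kappa+d^p)$ for any fixed $p$.

\section{Discussion}
\label{sec:discussion}

AdaSVRG and its successors show that a VR method can adapt cheaply to one unknown smoothness constant. Our results show that adapting to one unknown constant per coordinate has a sharp threshold. It is free, up to logarithms, when $n\gtrsim\kappa^{3/2}$, and it costs a factor $\kappa^{3/2}/n$ when $\kappa\le n\le\kappa^{3/2}$.

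Some questions remain open. For $\kappa>n$ our bounds are $\tilde\Omega(n\sqrt\kappa)$ and $\tilde O(\sqrt n\,\kappa)$. They rule out the tuned rate $\tilde O(\sqrt{n\kappa})$, but they differ by a factor $\sqrt{\kappa/n}$. The hard instance is neither quadratic nor a generalized linear model, and those classes may admit better rates. We have not optimized the constants or the dimension of the instance, and we report no experiments.

\clearpage
\appendix
\begin{center}{\LARGE\bf Supplementary material}\end{center}

\section*{Organization of the Appendix}
Appendix~\ref{app:defs} lists the standard facts that we use. Appendices~\ref{app:probe} and~\ref{app:scales} analyze the estimation of the scales. Appendices~\ref{app:outer}--\ref{app:main} prove the upper bounds. Appendix~\ref{app:instance} constructs the hard instance, and Appendix~\ref{app:lower} proves the lower bound.

\section{Definitions and standard facts}
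\label{app:defs}

We write $y_+=\max\{y,0\}$, and $\log$ is the natural logarithm.

\textbf{Co-coercivity}: A convex function $\phi$ with $\kappa$-Lipschitz gradient satisfies $\norm{\nabla\phi(x)-\nabla\phi(y)}^2\le2\kappa\,[\phi(x)-\phi(y)-\inner{\nabla\phi(y)}{x-y}]$ \citep[Theorem 2.1.5]{nesterov2004}. After the change of variables $x\mapsto P^{1/2}x$, assumption \eqref{eq:class} therefore gives
\begin{equation}
\label{eq:coco}
\norm{\nabla f_i(x)-\nabla f_i(y)}_{P^{-1}}^2\le2\kappa\,D_i(x,y).
\end{equation}

\textbf{Hessians}: A function with locally Lipschitz gradient has a symmetric Hessian almost everywhere. For such functions, convexity of the $f_i$ together with \eqref{eq:class} is equivalent to
\begin{equation}
\label{eq:hess}
0\preceq\nabla^2f_i\preceq\kappa P\quad\text{and}\quad\nabla^2f\succeq P\qquad\text{almost everywhere.}
\end{equation}
The Hessian of a radial function $\phi(\norm x)$ has eigenvalues $\phi''(\norm x)$ and $\phi'(\norm x)/\norm x$.

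\textbf{The Laplace distribution}: Let $\xi$ have independent entries of density $\frac12e^{-|y|}$, and let $\phi:\R^d\to\R$ be Lipschitz. Then
\begin{equation}
\label{eq:laplace}
\E[\sign(\xi_j)\phi(\xi)]=\E[\partial_j\phi(\xi)]
\qquad\text{and}\qquad
\Var\phi(\xi)\le4\,\E\norm{\nabla\phi(\xi)}^2 .
\end{equation}
The identity is integration by parts. The inequality is the Poincar\'e inequality for the Laplace law \citep{bobkov1997}, which extends to products with the same constant.

\section{Proof of Lemma~\ref{lem:probe}}
\label{app:probe}

Fix $j$ and condition on $i$. Let
\[
\phi(\xi)=\partial_jf_i(w_0+Q^{-1/2}\xi),\qquad H_i=\nabla^2f_i(w_0+Q^{-1/2}\xi).
\]
The function $\phi$ is Lipschitz, and $\partial_l\phi=(H_i)_{jl}/\sqrt{Q_l}$ almost everywhere.

Since $\xi$ and $-\xi$ have the same law, the two terms of \eqref{eq:probe} contribute equally to the mean. By \eqref{eq:laplace},
\[
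\E[Z_j\mid i]=\sqrt{Q_j}\;\E_\xi[\sign(\xi_j)\phi(\xi)]=\E_\xi(H_i)_{jj}.
\]
Averaging over $i$ and using \eqref{eq:hess} gives $P_j\le\theta_j\le\kappa P_j$.

For the second moment, subtract $\E_\xi\phi$ from both $\phi(\xi)$ and $\phi(-\xi)$ and use $(a-b)^2\le2a^2+2b^2$. Together with \eqref{eq:laplace}, this gives
\[
\E[Z_j^2\mid i]=\frac{Q_j}4\,\E_\xi\big(\phi(\xi)-\phi(-\xi)\big)^2\le Q_j\Var\phi(\xi)\le4Q_j\,\E_\xi(H_iQ^{-1}H_i)_{jj}.
\]
The eigenvalues of $P^{-1/2}H_iP^{-1/2}$ lie in $[0,\kappa]$, and $Q^{-1}\preceq P^{-1}$. Hence
\[
H_iQ^{-1}H_i\preceq H_iP^{-1}H_i\preceq\kappa H_i .
\]
Averaging over $i$ yields $\E Z_j^2\le4\kappa Q_j\theta_j$. \qed

\section{Proof of Theorem~\ref{thm:scales}}
\label{app:scales}

The algorithm makes $2JRN$ queries, which is the stated bound. Initially $Q=LI\succeq P$.

Condition on the state at the start of a round in which $Q\succeq P$. Call the decision on coordinate $j$ \emph{wrong} in either of two cases:
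\begin{itemize}
\item[(a)] $\theta_j>Q_j/2$ and $Q_j$ is halved;
\item[(b)] $\theta_j\le Q_j/8$ and $Q_j$ is not halved.
\end{itemize}
By Lemma~\ref{lem:probe}, an average $\bar Z_j$ of $N$ probes has variance at most $4\kappa Q_j\theta_j/N$. Chebyshev's inequality gives
\begin{align*}
\theta_j>Q_j/2:\qquad&\Pr[\bar Z_j\le Q_j/4]\le\frac{4\kappa Q_j\theta_j/N}{(\theta_j/2)^2}\le\frac{32\kappa}N\le\frac14,\\
\theta_j\le Q_j/8:\qquad&\Pr[\bar Z_j>Q_j/4]\le\frac{4\kappa Q_j\theta_j/N}{(Q_j/8)^2}\le\frac{32\kappa}N\le\frac14 .
\end{align*}
A wrong decision requires more than half of the $R$ averages to err. By Hoeffding's inequality, this has probability at most $e^{-R/8}\le\delta/(dJ)$.

If no decision in the round is wrong, every halved entry satisfies $Q_j/2\ge\theta_j\ge P_j$, so $Q\succeq P$ still holds after the round. A union bound over the first wrong decision shows that, with probability at least $1-\delta$, no decision is ever wrong. On this event the output satisfies $Q\succeq P$.

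On the same event, fix $j$. If $Q_j$ is halved in every round, its final value is $2^{-J}L\le\mu\le\kappa P_j$. Otherwise, in some round $Q_j<8\theta_j\le8\kappa P_j$, and $Q_j$ never increases afterwards. \qed

\section{Proof of Lemma~\ref{lem:outer}}
\label{app:outer}

Condition on everything before outer-loop $k$. Write $F=F_k$, $w=w_k$, $v=v_k$ and $w^+=w_{k+1}$. The function $F$ is convex and has the same Bregman divergence $D$ as $f$.

\textbf{One inner step}: The points $x_t$ and $u_t$ are determined before $i_t$ is drawn. Let $\E_t$ denote the expectation over $i_t$. By \eqref{eq:coco} and $Q^{-1}\preceq P^{-1}$,
\begin{equation}
\label{eq:gt}
\E_tg_t=\nabla F(u_t),\qquad\E_t\norm{g_t-v}_{Q^{-1}}^2\le2\kappa\,D(w,u_t).
\end{equation}
Expanding $\norm{y_t-w^*}_Q^2$ and substituting $x_t=y_{t-1}-\eta Q^{-1}v$ gives the identity
\begin{equation}
\label{eq:regret}
\eta\inner{g_t}{x_t-w^*}=\frac12\norm{y_{t-1}-w^*}_Q^2-\frac12\norm{y_t-w^*}_Q^2+\frac{\eta^2}2\left(\norm{g_t-v}_{Q^{-1}}^2-\norm v_{Q^{-1}}^2\right).
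\end{equation}
The definition of $u_t$ gives $\alpha(x_t-w^*)=\alpha(u_t-w^*)+A_k(u_t-w)$. We use convexity on the first term and the definition of $D(w,u_t)$ on the second:
\begin{equation}
\label{eq:couple}
\alpha\inner{\nabla F(u_t)}{x_t-w^*}\ge A_{k+1}[F(u_t)-F(w^*)]-A_k[F(w)-F(w^*)]+A_kD(w,u_t).
\end{equation}

\textbf{Summing over the inner-loop}: Since $w^+$ is the mean of the $u_t$,
\begin{equation}
\label{eq:jensen}
\frac1m\sum_{t=1}^mF(u_t)=F(w^+)+\frac1m\sum_{t=1}^mD(u_t,w^+).
\end{equation}
Take expectations in \eqref{eq:regret} using \eqref{eq:gt}, and drop the term $-\norm v_{Q^{-1}}^2$. Bound the left side from below by \eqref{eq:couple}, recalling that $\eta=\alpha/m$. Summing over $t$ and applying \eqref{eq:jensen}, we obtain
\begin{multline*}
\E\left[A_{k+1}[F(w^+)-F(w^*)]+\frac12\norm{z_{k+1}-w^*}_Q^2\right]\\
+\E\left[\frac1m\sum_{t=1}^m\left(\Big(A_k-\frac{\alpha^2\kappa}m\Big)D(w,u_t)+A_{k+1}D(u_t,w^+)\right)\right]\le\Phi_k .
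\end{multline*}
By the choice of $K$, we have $\alpha^2\kappa/m=49\rho^2\kappa/(K^2m)\le\rho/2$. Also $A_k\ge\rho$. The second expectation is therefore at least $\frac\rho2\E S_k$.

\textbf{Changing the tilt}: Let $\zeta=e_{k+1}-e_k$, and now condition also on the inner-loop. Then $\zeta$ has mean zero. Since
\[
F_{k+1}(w^+)-F_{k+1}(w^*)=F(w^+)-F(w^*)+\inner\zeta{w^+-w^*},
\]
the first expectation above equals $\E\Phi_{k+1}$. This proves the first inequality in \eqref{eq:outer}.

\textbf{The snapshot error}: If $m=n$, then $\zeta=0$. Otherwise $m\ge64\kappa$. For all $i$ and $t$, inequality \eqref{eq:coco} gives
\begin{align*}
\norm{\nabla f_i(w^+)-\nabla f_i(w)}_{P^{-1}}^2
&\le2\norm{\nabla f_i(w)-\nabla f_i(u_t)}_{P^{-1}}^2+2\norm{\nabla f_i(u_t)-\nabla f_i(w^+)}_{P^{-1}}^2\\
&\le4\kappa\left[D_i(w,u_t)+D_i(u_t,w^+)\right].
\end{align*}
Averaged over $i$ and $t$, the right side equals $4\kappa S_k$. The vector $\zeta$ is a centred mean of $m$ independent such differences, so its conditional second moment is at most $4\kappa S_k/m\le S_k/16$. Because $\zeta$ has conditional mean zero, $\E\norm{e_{k+1}}_{P^{-1}}^2=\E\norm{e_k}_{P^{-1}}^2+\E\norm\zeta_{P^{-1}}^2$. This proves the second inequality. \qed

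\section{Proof of Theorem~\ref{thm:halving}}
\label{app:halving}

Each outer-loop makes at most $4m$ queries. The total is at most $n+4mK\le5n+40\sqrt{\rho\kappa m}$.

Let $\Delta_k=f(w_k)-f^*$ and $S=\sum_{k<K}\E S_k$. Since $e_0=0$, summing \eqref{eq:outer} over $k$ gives
\begin{equation}
\label{eq:summed}
\E\Phi_K+\frac\rho2S\le\Phi_0,\qquad\E\norm{e_K}_{P^{-1}}^2\le\frac S{16}.
\end{equation}
By \eqref{eq:class}, $\frac12\norm{w_k-w^*}_P^2\le\Delta_k$. As $A_0=\rho$ and $Q\preceq\rho P$, it follows that $\Phi_0\le2\rho\Delta_0$. By Young's inequality,
\[
F_K(w_K)-F_K(w^*)\ge\Delta_K-\norm{e_K}_{P^{-1}}^2-\frac14\norm{w_K-w^*}_P^2\ge\frac{\Delta_K}2-\norm{e_K}_{P^{-1}}^2 .
\]
Since $A_K=8\rho$, the second part of \eqref{eq:summed} now gives $\E\Phi_K\ge4\rho\,\E\Delta_K-\frac\rho2S$. Substituting this into the first part, the terms in $S$ cancel and $4\rho\,\E\Delta_K\le2\rho\Delta_0$. \qed

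\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:free}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:scales}, $P\preceq Q\preceq8\kappa P$ with probability at least $1-\delta$. Condition on such a $Q$. By Theorem~\ref{thm:halving}, the final point has expected error at most $\epsilon\delta\,(f(w_0)-f^*)$. By Markov's inequality, it is an $\epsilon$-solution with probability at least $1-\delta$. Each run of Algorithm~\ref{alg:main} costs $O(n+\kappa\sqrt{\min\{n,\kappa\}})$ queries. Adding the cost of Algorithm~\ref{alg:scales} gives the bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
The numbers of queries made by Algorithms~\ref{alg:scales} and~\ref{alg:main} depend only on their inputs, whether or not those inputs are valid. For each budget $U=n,2n,4n,\dots$ and each power of two $\hat\kappa\in[1,U]$, perform the following trial.
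\begin{enumerate}
\item Run Algorithm~\ref{alg:scales} with inputs $(\kappa,L,\mu,\delta)=(\hat\kappa,2^{\hat\Lambda},2^{-\hat\Lambda},1/6)$. Here $\hat\Lambda\ge1$ is the largest integer for which this costs at most $U$ queries. If there is none, skip the trial.
\item Starting from $w_0$, repeat Algorithm~\ref{alg:main} with $(\kappa,\rho)=(\hat\kappa,8\hat\kappa)$ as many times as $U$ queries allow.
\item Evaluate $f$ at the result, and keep the best point found so far.
\end{enumerate}
The trials with budget $U$ cost at most $3U(1+\log_2U)$ queries in total.

Consider the first budget $U\ge C'T$, for a sufficiently large universal constant $C'$. One of its trials has $\hat\kappa\in[\kappa,2\kappa)$. That trial has $\hat\Lambda\ge\Lambda$ and at least $\log_2(6/\epsilon)$ repetitions in step 2. Its inputs are valid, so by the preceding proof it finds an $\epsilon$-solution with probability at least $2/3$. The total cost up to the end of this budget is $O(T\log T)$.
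\end{proof}

\section{The hard instance}
\label{app:instance}

Let $n,\kappa,\rho,\epsilon$ be as in Theorem~\ref{thm:lower}. Set
\[
\gamma=\sqrt{6/\rho}\le\tfrac12,\qquad h_0=\frac{\log(1/\epsilon)}{8\gamma},\qquad t=\lceil\log_2(8\rho^2h_0^2)\rceil,\qquad r=\min\{n,\lfloor\kappa/20\rfloor\}.
\]
In this appendix we assume $h_0\ge2t$. The other case is handled in Appendix~\ref{app:lower}. Let $B=2\lfloor h_0/(2t)\rfloor$ and $h=Bt$. Then $B$ is even and $h_0/2\le h\le h_0$.

\textbf{Coordinates}: For a label $u\in\{0,1\}^{2t}$ and a bit $b$, let $u\cdot b$ be the label obtained by deleting the first bit of $u$ and appending $b$. Layer $0$ consists of a single root, labelled $0\cdots0$. Each of the layers $1,\dots,h$ has one node for every label. The children of node $u$ in layer $j<h$ are the nodes $u\cdot0$ and $u\cdot1$ in layer $j+1$. This is a layered de Bruijn graph, and each node has at most two parents.

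There is one coordinate $x^j_u$ for each node, and $x^j$ denotes the vector of layer $j$. The dimension is
\[
1+h4^t\le1+256\rho^4h_0^5=O\big(\rho^{13/2}\log^5(1/\epsilon)\big).
\]
If $d$ is larger, the extra coordinates appear only in the term $\norm x^2/(2\rho)$ below.

\textbf{Hidden data}: Split the layers $1,\dots,h$ into $B$ consecutive \emph{blocks} of $t$ layers. Fix $r$ disjoint \emph{groups} of $\lfloor n/r\rfloor$ components each, and let $\nu=n/\lfloor n/r\rfloor\in[1,2r]$. The hidden data are bits $\sigma_1,\dots,\sigma_h$ and group indices $o_1,\dots,o_B\in\{1,\dots,r\}$. The components of group $o_\beta$ \emph{own} the layers of block $\beta$. The bits define a path $p_j$ and its siblings $q_j$:
\[
p_0=0\cdots0,\qquad p_j=p_{j-1}\cdot\sigma_j,\qquad q_j=p_{j-1}\cdot(1-\sigma_j).
\]
Let $P$ be the diagonal matrix with entry $1$ at node $q_j$ of each layer $j\ge1$, and entry $1/\rho$ elsewhere. Then $P\preceq I\preceq\rho P$.

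\textbf{Amplitudes}: The following numbers do not depend on the hidden data:
\[
a_j=(1-\gamma)^j,\qquad c_j=\frac{a_j}\rho,\qquad\tau_j=\frac2\rho\sum_{l=j+1}^ha_l\qquad(0\le j\le h),
\]
\[
b_0=0,\qquad b_{j+1}=\frac{\tau_j}{1+1/\rho},\qquad s_j=a_j-a_{j+1}-b_{j+1}-\tau_j\qquad(0\le j<h).
\]
Summing the geometric series gives $b_{j+1}\le\tau_j\le2a_{j+1}/(\rho\gamma)=\gamma a_{j+1}/3$. Since $a_j-a_{j+1}=\gamma a_j$, we obtain
\begin{equation}
\label{eq:amp}
b_j\le\gamma a_j/3\quad(0\le j\le h),\qquad\tau_j\le\gamma a_j/3\le s_j\quad(0\le j<h).
\end{equation}

\textbf{Functions}: Let $H_c$ be the Huber function, equal to $y^2/2$ for $|y|\le c$ and to $c|y|-c^2/2$ otherwise. The shared function is
\begin{align*}
G(x)={}&\frac{\norm x^2}{2\rho}-\Big(\tau_0+\frac1\rho\Big)x^0+\frac12\sum_{j=0}^{h-1}\sum_u\left(x^j_u-x^{j+1}_{u\cdot0}-x^{j+1}_{u\cdot1}-s_j\right)_+^2\\
&+\sum_{j=1}^h\left[\sum_uH_{c_j}(x^j_u)+\left(\|x^j\|-2a_j\right)_+^2\right].
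\end{align*}
We call the summands of the double sum in the first line \emph{links}. For $1\le j\le h$, define the \emph{mask} $M_j$ and the \emph{wall} $W_j$ by
\[
M_j(x)=\frac1{\rho a_j}H_{a_j}\Big((\|x^j\|-4a_j)_+\Big),\qquad
W_j(x)=H_{4a_j}\Big(\big(|x^j_{q_j}|-c_j-M_j(x)\big)_+\Big).
\]
The components and their average are
\[
f_i=G+\nu\sum_{j=1}^h\Big(4a_jM_j+\mathbf 1\{i\text{ owns layer }j\}\,W_j\Big),\qquad
f=G+\sum_{j=1}^h\big(4\nu a_jM_j+W_j\big).
\]
Only the walls and their owners depend on the hidden data.

All of these functions have locally Lipschitz gradients. In particular, the absolute value in $W_j$ causes no kink, because $W_j$ vanishes near $\{x^j_{q_j}=0\}$. When $\|x^j\|\le4a_j$ we have $M_j(x)=0$ and $W_j(x)=\frac12(|x^j_{q_j}|-c_j)_+^2$. Hence
\begin{equation}
\label{eq:complete}
H_{c_j}(x^j_{q_j})+W_j(x)=\tfrac12\,(x^j_{q_j})^2\qquad\text{whenever }\|x^j\|\le4a_j .
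\end{equation}

\begin{lemma}[Conditioning]
\label{lem:cond}
Every $f_i$ is convex, and \eqref{eq:class} holds.
\end{lemma}

\begin{proof}
We verify \eqref{eq:hess}. Every term of $G$ is convex. The Hessian of the sum of the links is at most $9I$, because $(y_1-y_2-y_3)^2\le3(y_1^2+y_2^2+y_3^2)$ and each coordinate occurs in at most three links. The Huber terms contribute at most $I$, and the radial terms at most $2I$. Thus
\[
0\preceq\nabla^2G\preceq13I\preceq13\rho P .
\]

Fix a layer $j\ge1$, and regard the following matrices as acting on that layer. The formula for radial Hessians gives
\[
\norm{\nabla M_j}\le\frac1\rho,\qquad0\preceq\nabla^2M_j\preceq\frac I{\rho a_j}.
\]
So $0\preceq\nabla^2(4a_jM_j)\preceq4P$. Next, let $\psi(y)=H_{4a_j}(y_+)$, so that $\psi'\in[0,4a_j]$ and $\psi''\in[0,1]$. Let $e$ be the unit vector of node $q_j$, and let $g=\sign(x^j_{q_j})\,e-\nabla M_j$. Then, almost everywhere,
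\[
\nabla^2(4a_jM_j+W_j)=\psi''\,gg^\top+(4a_j-\psi')\,\nabla^2M_j .
\]
This matrix is positive semidefinite, and it is at most $2ee^\top+(2/\rho^2+4/\rho)I\preceq5P$. Different layers use disjoint coordinates. Therefore
\[
0\preceq\nabla^2f_i\preceq(13\rho+5\nu)P\preceq(13\rho+10r)P\preceq\kappa P .
\]

For the lower bound, recall that $\nu\ge1$. Up to a convex remainder, $f$ is therefore the sum of $\norm x^2/(2\rho)$ and the functions
\[
H_{c_j}(x^j_{q_j})+\big(4a_jM_j+W_j\big)+\left(\|x^j\|-2a_j\right)_+^2,\qquad1\le j\le h,
\]
each of whose three terms is convex. If $\|x^j\|<4a_j$, the first two terms together have Hessian $ee^\top$ by \eqref{eq:complete}. If $\|x^j\|>4a_j$, the Hessian of the third term has eigenvalues $2$ and $2(1-2a_j/\|x^j\|)\ge1$. In both cases the Hessian of the sum is at least $ee^\top$. Hence $\nabla^2f\succeq P$.
\end{proof}

\begin{lemma}[A solution reveals the path]
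\label{lem:reveal}
If $\hat x$ is an $\epsilon$-solution for $w_0=0$, then for some $j>h/2$ the unique largest entry of $\hat x^j$ is at node $p_j$.
\end{lemma}

\begin{proof}
Let $x^*$ have entry $a_j$ at $p_j$ for $0\le j\le h$, entry $b_j$ at $q_j$ for $1\le j\le h$, and zero elsewhere. We first show that $\nabla f(x^*)=0$.

By \eqref{eq:amp}, layer $j$ of $x^*$ has norm less than $2a_j$. The masks and radial terms therefore vanish near $x^*$. For $j<h$, the link of node $p_j$ has argument $a_j-a_{j+1}-b_{j+1}-s_j=\tau_j$. Every other link of layer $j$ has argument at most $b_j-s_j\le0$. Using \eqref{eq:complete} and $\tau_h=0$, the partial derivatives of $f$ at $x^*$ are
\begin{align*}
\text{at the root:}\qquad&1/\rho-(\tau_0+1/\rho)+\tau_0=0,\\
\text{at }p_j,\ j\ge1:\qquad&a_j/\rho+c_j+\tau_j-\tau_{j-1}=0,\\
\text{at }q_j,\ j\ge1:\qquad&b_j/\rho+b_j-\tau_{j-1}=0 .
\end{align*}
All other partial derivatives are zero, so $x^*$ is the minimizer.

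At the origin, only the linear term has a nonzero gradient. By convexity and \eqref{eq:amp},
\[
f(0)-f^*\le-\inner{\nabla f(0)}{x^*}=\tau_0+\frac1\rho\le\frac\gamma3+\frac{\gamma^2}6\le\frac\gamma2 .
\]

Suppose that $\hat x^j$ is at distance less than $a_j/3$ from layer $j$ of $x^*$. Then its entry at $p_j$ exceeds $2a_j/3$, and every other entry is less than $b_j+a_j/3\le a_j/2$. So if the conclusion of the lemma fails, the distance is at least $a_j/3$ in each of the last $h/2$ layers. As $f$ is $(1/\rho)$-strongly convex,
\[
f(\hat x)-f^*\ge\frac1{2\rho}\cdot\frac h2\cdot\frac{a_h^2}9 .
\]
Since $\epsilon\le10^{-5}$, we have $h\ge h_0/2\ge1/(2\gamma)$, and so $h/\rho\ge\gamma/12$. Since $1-\gamma\ge e^{-2\gamma}$, we have $a_h^2\ge e^{-4\gamma h_0}=\sqrt\epsilon$. Therefore
\[
\frac{f(\hat x)-f^*}{f(0)-f^*}\ge\frac{\gamma\sqrt\epsilon/432}{\gamma/2}=\frac{\sqrt\epsilon}{216}>\epsilon,
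\]
and $\hat x$ is not an $\epsilon$-solution.
\end{proof}

Say that $x$ \emph{tests} node $u$ of layer $j\ge1$ if $|x^j_u|\ge c_j+M_j(x)$. This condition does not involve the hidden data.

\begin{lemma}[A query tests few nodes]
\label{lem:test}
Every $x\in\R^d$ tests at most $25\rho^2$ nodes of each layer. If $x$ does not test $q_j$, then $W_j$ vanishes on a neighbourhood of $x$.
\end{lemma}

\begin{proof}
We have $H_a(y_+)\ge\max\{0,\,ay-a^2/2\}$ for all $y$. Hence
\[
c_j+M_j(x)\ge\frac1\rho\max\left\{a_j,\ \|x^j\|-\tfrac72a_j\right\}\ge\frac{\|x^j\|}{5\rho}.
\]
A tested entry is nonzero, and its square is at least $\|x^j\|^2/(25\rho^2)$. This gives the count. If $q_j$ is not tested, then $|x^j_{q_j}|-c_j-M_j(x)$ is negative, and by continuity it is negative near $x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

For a fixed distribution over instances, it suffices to bound the success probability of deterministic algorithms, because we can condition on the random seed. We may assume that the algorithm makes exactly $T$ queries and is defined on every sequence of answers.

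\textbf{Step 1: $T>n/4$.} Draw an index $i^*$ and a sign $s$ uniformly and independently, and let
\[
f_i(x)=\tfrac12\norm x^2-\mathbf 1\{i=i^*\}\,ns\,x_1 .
\]
Assumption \eqref{eq:class} holds with $P=I$, and the first coordinate of any $\epsilon$-solution has sign $s$. If $T\le n/4$, the algorithm queries $i^*$ with probability at most $1/4$. If it does not query $i^*$, its output is independent of $s$. It therefore succeeds with probability at most $5/8<2/3$.

\medskip
In Steps 2--5 we assume $h_0\ge2t$ and $T\le rB/64$, and derive a contradiction. We use the instance of Appendix~\ref{app:instance}, with all the $\sigma_j$ and $o_\beta$ independent and uniform. By Lemma~\ref{lem:cond}, it always belongs to the class in the theorem.

\textbf{Step 2: an idealized run.} We run the algorithm against a modified oracle that keeps a \emph{level} $\ell$, initially $0$. On a query $(i,x)$, the oracle first increases $\ell$ by one if $\ell<B$ and $i$ belongs to group $o_{\ell+1}$. It then answers for the function obtained from $f_i$ by deleting the walls of all blocks beyond the current level.

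The \emph{record} of this run consists of the queries so far, the level after each of them, and the bits and owners of blocks $1,\dots,\ell$. The record determines all past answers, and hence the next query or the output. Whether the record takes a given value with level $\ell$ depends only on the data of blocks $1,\dots,\ell$ and on $o_{\ell+1}$. Consequently, given a record with level $\ell$:
\begin{itemize}
\item[(i)] the bits of the blocks $\beta\ge\ell+1$ and the owners of the blocks $\beta\ge\ell+2$ are independent and uniform;
\item[(ii)] if no query has yet been made from level $\ell$, then $o_{\ell+1}$ is also uniform.
\end{itemize}
If layer $j$ lies in block $\beta\ge2$, the labels $p_j$ and $q_j$ each contain all $t$ bits of block $\beta-1$, at fixed positions. By (i), for $\beta\ge\ell+2$ and any label $u$,
\begin{equation}
\label{eq:guess}
\Pr[p_j=u\mid\text{record}]\le2^{-t},\qquad\Pr[q_j=u\mid\text{record}]\le2^{-t}.
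\end{equation}

\textbf{Step 3: the idealized run is usually the real one.} Call a query $(i,x)$ made from level $\ell$ \emph{lucky} if, for some layer $j$ in a block $\beta\ge\ell+2$, component $i$ owns layer $j$ and $x$ tests $q_j$.

If $i$ owns block $\ell+1$, the level rises and the walls of that block are kept. So every wall deleted from $f_i$ lies in a block $\beta\ge\ell+2$. If the query is not lucky, all these walls vanish near $x$ by Lemma~\ref{lem:test}, and the idealized answer equals the real one. By induction, if the idealized run has no lucky query, the two runs coincide.

By (i), \eqref{eq:guess} and Lemma~\ref{lem:test}, each query is lucky with conditional probability at most $h\cdot r^{-1}\cdot25\rho^2\,2^{-t}$. Since $T\le rB/64$ and $B\le h$,
\begin{equation}
\label{eq:lucky}
\Pr[\text{some query is lucky}]\le\tfrac{25}{64}\,\rho^2h^2\,2^{-t}.
\end{equation}

\textbf{Step 4: the level rises slowly.} Call a level \emph{fast} if it is reached and then left after at most $r/16$ further queries. While the level stays at $\ell$, the queries are determined by the record at the time of arrival. The first $\lfloor r/16\rfloor$ of them meet at most $r/16$ groups. By (ii), each level is therefore fast with probability at most $1/16$.

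Among the levels $0,\dots,B/2-1$, the expected number of fast ones is thus at most $B/32$. If level $B/2$ is reached within $rB/64$ queries, then fewer than $B/4$ of these levels fail to be fast, so more than $B/4$ are fast. By Markov's inequality,
\begin{equation}
\label{eq:level}
\Pr[\text{the final level is at least }B/2]\le\tfrac18 .
\end{equation}

\textbf{Step 5: the output.} Suppose that the final level is $\ell<B/2$. Every layer $j>h/2$ lies in a block $\beta\ge B/2+1\ge\ell+2$. By \eqref{eq:guess}, the conditional probability that the idealized output has its unique largest entry of layer $j$ at $p_j$, for some $j>h/2$, is at most $\frac h2\,2^{-t}$.

Combining this with \eqref{eq:lucky}, \eqref{eq:level} and Lemma~\ref{lem:reveal}, the real run returns an $\epsilon$-solution with probability at most
\[
\frac18+\left(\frac{25}{64}\rho^2h^2+\frac h2\right)2^{-t}\le\frac18+\rho^2h_0^2\,2^{-t}\le\frac14 .
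\]
This contradicts the assumed success probability.

\textbf{Step 6: conclusion.} If $h_0\ge2t$, we have shown that $T>rB/64\ge rh_0/(128t)$. If $h_0<2t$, then $T>rh_0/(128t)$ follows from Step 1, because $r\le n$. In both cases,
\[
T\ge\max\left\{\frac n4,\ \frac{rh_0}{128\,t}\right\}.
\]
Finally, $r\ge\min\{n,\kappa\}/40$, $h_0=\sqrt{\rho/6}\,\log(1/\epsilon)/8$ and $t=O\big(\log(\rho\log(1/\epsilon))\big)$. Substituting these gives the theorem. \qed

\end{document}
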